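\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\Ra}{\mathsf{R}}
\newcommand{\homega}{\hat{\omega}}

\title{Adaptive Regularization Parameter Choice:\\
Sharp Worst-Case Error for the Discrepancy Principle\\
and a Globally Convergent Variant for Other Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper analyzes strategies for standard Tikhonov regularization that update the
regularization parameter once per step of Golub-Kahan bidiagonalization. For the discrepancy
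principle, Gazzola and Sabat\'e Landman proved that such a strategy converges, but gave no rate.
Here its worst-case relative error after $k$ steps is determined up to a factor $1+O(q^k)$, where
$q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa\geq2$ is a bound for $1+\|A\|^2/\alpha^*$ at the
sought parameter $\alpha^*$. The result is an explicit function of $k$ and $\kappa$ alone, of order
$(1+k/\sqrt\kappa)q^{2k}$. To leading order, a deterministic algorithm with the same number of
matrix-vector products can at best halve this error, and cannot reduce it if it must also return a
one-sided bound. For the quasi-optimality criterion, the Regi\'nska criterion, and GCV (with the
trace expressed through probing vectors), a safeguarded variant is proved to converge to the global
minimum over any prescribed compact interval of positive parameters. If the minimizer is unique,
interior and nondegenerate, the parameter converges like $q^{2k}$, up to a polynomial factor. All
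results assume exact arithmetic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}\label{eq:sys}
Ax+e=b,\qquad A\in\R^{m\times n},\quad A^Tb\neq0,
\end{equation}
be a large discrete ill-posed problem with unknown noise $e$. Tikhonov regularization
approximates its solution by
\begin{equation}\label{eq:tikh}
x(\beta)=\arg\min_{x\in\R^n}\ \|Ax-b\|^2+\alpha\|x\|^2,\qquad \beta=1/\alpha>0,
\end{equation}
where $\|\cdot\|$ is the 2-norm. As in \cite{RS}, it is convenient to work with $\beta$. Given an
estimate $\eps$ of $\|e\|$, the discrepancy principle selects the solution $\beta^*$ of
$\|b-Ax(\beta)\|=\eps$. Without such an estimate, one takes a minimizer $\beta^*$ of a functional
$P(\beta)$, which is in general nonconvex. The quasi-optimality criterion, the Regi\'nska criterion
and generalized cross validation (GCV) are of this kind.

Classical large-scale solvers nest two iterations, one for $x$ and one for $\beta$; see \cite{CG}.
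Gazzola and Sabat\'e Landman \cite{GSL} (see also \cite{GSL2}) proposed to interlace them: each step
of Golub-Kahan bidiagonalization (GKB) is followed by one Newton step on a quadrature approximation
of the parameter rule. Their main result \cite[Theorem 1 and Corollary 1]{GSL} states that, for the
discrepancy principle, the values $\beta_k$ increase to $\beta^*$ if $\beta_1$ is small enough. It
does not bound the error for $k\ll\min\{m,n\}$, which is the range where the method is used. For the
other three rules, \cite{GSL} has no convergence theorem.

The aim of this paper is to address both points. Throughout,
\begin{equation}\label{eq:kappa}
\kappa\geq\max\{2,\,1+\beta^*\|A\|^2\},\qquad
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \lambda=\frac{k}{\sqrt\kappa}.
\end{equation}
For the discrepancy principle, the recursion of \cite{GSL} is left unchanged.
Theorem~\ref{thm:sharp} shows that its worst relative error after $k$ steps, over all problems
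satisfying \eqref{eq:kappa}, is $(1+O(q^k))\Lambda_k$, where
\begin{equation}\label{eq:Lambda}
\Lambda_k=(1+q)^2\Big(\chi_k+\sqrt{\chi_k^2+4}\Big)q^{2k},\qquad \chi_k=2+(2k+1)(q^{-1}-q),
\end{equation}
and the implied constant is absolute. Thus, for given $\kappa$, the bound deteriorates neither when
$\|b\|/\eps$ is large nor when the discrepancy curve is nearly flat at $\beta^*$.
Theorem~\ref{thm:opt} shows that, to leading order, $\Lambda_k$ is the smallest worst-case error of
any deterministic algorithm that uses as many matrix-vector products and never overestimates
$\beta^*$. Without the last requirement, the smallest error is $\Lambda_k/2$.

For the other rules, a plain Newton update may converge to a maximizer, so one bisection per
iteration is added. Theorem~\ref{thm:rules} proves that the resulting single loop converges to the
global minimum of $P$ over a prescribed compact interval, for all data and starting values, and it
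bounds the number of iterations. At a unique, interior, nondegenerate minimizer the rate $q^{2k}$ is
recovered, up to a power of $1+\lambda$. For GCV, the trace is expressed through probing vectors as
in \cite{Girard,GvM}; the projected trace used in \cite{GSL} is not covered.

Some related work should be mentioned. Other single-loop methods for the discrepancy principle are
the secant update \cite{GN} and the projected Newton methods \cite{CSV,Li}; the latter come with
convergence results. The closest quantitative results known to the author concern the trust-region
subproblem, with each projected problem solved exactly. There, Jia and Wang \cite{JW} bound the error
in the multiplier by $q^{2k}$ times a problem-dependent factor, and Carmon and Duchi \cite{CD} give
upper and lower bounds for the objective value. The exponent in \eqref{eq:Lambda} is therefore the
expected one. The new features are the uniformity in the data, the exact prefactor, and the fact
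that one Newton step per iteration attains it. Quadrature bounds for the other rules go back to
\cite{CGR,GvM}, and a projected fixed-point method for the Regi\'nska criterion is given in
\cite{BB}. The proofs below borrow four classical ideas: the duality between moment problems and
polynomial inequalities \cite{KS}, the Carath\'eodory-Fej\'er method \cite{GT}, the resisting oracle
\cite{Nem}, and global search with a derivative bound \cite{Brent,Piy}.

Section~\ref{sec:back} collects the required tools. Section~\ref{sec:main} contains the
convergence theory. Section~\ref{sec:ex} works out two examples in closed form, and
Section~\ref{sec:end} lists some open questions.

\section{Background}\label{sec:back}

This section recalls standard facts about GKB and Gauss quadrature (see \cite{GM} and
\cite[Section 2]{GSL}), and then proves two approximation lemmas. Arithmetic is exact. The letter $C$
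denotes positive absolute constants, which may change from one occurrence to the next; any dependence
on parameters is displayed, as in $C(j)$. Since $\kappa\geq2$,
$\log(1/q)=2\operatorname{artanh}\kappa^{-1/2}$ and $q^{-1}-q=4\sqrt\kappa/(\kappa-1)$, one has
\begin{equation}\label{eq:q}
q>\tfrac16,\qquad e^{-6\lambda}\leq q^{2k}\leq e^{-4\lambda},\qquad
4\leq\sqrt\kappa\,(q^{-1}-q)\leq8 .
\end{equation}
In particular, $(1+\lambda)q^{2k}\leq\Lambda_k\leq C(1+\lambda)q^{2k}\leq Cq^k$.

\subsection{GKB-based regularization}

After $k$ steps started from $b$, GKB yields
\[
AV_k=U_{k+1}\bar B_k,\qquad A^TU_k=V_kB_k^T,\qquad U_ke_1=b/\|b\|.
\]
Here $U_{k+1}$ and $V_k$ have orthonormal columns, $\bar B_k\in\R^{(k+1)\times k}$ is lower
bidiagonal, and $B_k$ consists of its first $k$ rows. Computing $B_k$ takes $2k-1$ products with $A$
or $A^T$. The minimizer of the functional in \eqref{eq:tikh} over the range of $V_k$ is denoted by
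$x_k(\beta)$. It is the $k$th conjugate gradient (CG) iterate for $(A^TA+\alpha I)x=A^Tb$, started
from zero. Breakdown is allowed: if it occurs, the subspaces stop growing and all later bidiagonal
entries are set to zero.

\subsection{Gauss quadrature and quadratic forms}

All measures in this paper are positive, nonzero, and finitely supported in $[0,+\infty)$. For such a
measure $\mu$ and an integer $j\geq1$, put
\[
\Phi_j(\mu,\beta)=\int(1+\beta t)^{-j}\,d\mu(t).
\]
Define $\omega$ and $\homega$ by $\int\phi\,d\omega=b^T\phi(AA^T)b$ and
$\int\phi\,d\homega=(A^Tb)^T\phi(A^TA)A^Tb$. Then
\[
\|b-Ax(\beta)\|^2=\Phi_2(\omega,\beta),\qquad \|x(\beta)\|^2=\beta^2\Phi_2(\homega,\beta).
\]

Let $\Ga_k\mu$ be the $k$-point Gauss rule of $\mu$, and let $\Ra_k\mu$ be the $k$-point Gauss-Radau
rule with a node at $0$. Both are regarded as measures, and they are taken equal to $\mu$ when $\mu$
has too few support points to define them. Their nodes lie in $[0,\max\operatorname{supp}\mu]$, and
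they are exact for polynomials of degree $2k-1$ and $2k-2$, respectively. The Gauss rule is the only
$k$-point rule with its degree of exactness. Moreover,
\begin{equation}\label{eq:nested}
\Phi_j(\Ga_k\mu,\beta)\leq\Phi_j(\Ga_{k+1}\mu,\beta)\leq\Phi_j(\mu,\beta)
\leq\Phi_j(\Ra_{k+1}\mu,\beta)\leq\Phi_j(\Ra_k\mu,\beta).
\end{equation}
The inner inequalities follow from the remainder formulas, since the $t$-derivatives of
$(1+\beta t)^{-j}$ alternate in sign. The outer ones are the inner ones applied to the
$(k+1)$-point rules in place of $\mu$.

The rules $\Ga_k\omega$, $\Ra_{k+1}\omega$, $\Ga_k\homega$ and $\Ra_k\homega$ are available after $k$
GKB steps. In particular, $\Ga_k\omega$ is the spectral measure of $B_kB_k^T$ and $\|b\|e_1$, and
\begin{equation}\label{eq:proj}
\|b-Ax_k(\beta)\|^2=\Phi_2(\Ra_{k+1}\omega,\beta),\qquad
\|x_k(\beta)\|^2=\beta^2\Phi_2(\Ga_k\homega,\beta).
\end{equation}

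\subsection{Relative accuracy of Gauss quadrature}

The analysis uses polynomials in $y=1+\beta t$ that have prescribed Taylor coefficients at $0$ and
are small on $[1,\kappa]$. They are built by a Carath\'eodory-Fej\'er construction (cf.\ \cite{GT}),
with estimates that are uniform in $\kappa$. Introduce $z$ and $w$ by
\begin{equation}\label{eq:maps}
w=\frac{z-q}{1-qz},\qquad
y=\frac{\kappa+1}{2}-\frac{\kappa-1}{4}\Big(z+\frac1z\Big)=\frac{(1+q)^2w}{(w+q)(1+qw)},
\end{equation}
so that
\begin{equation}\label{eq:z}
\frac zq=1+\frac{(q^{-1}-q)\,w}{1+qw}.
\end{equation}
The substitution $z\mapsto1/z$ fixes $y$ and sends $w$ to $1/w$. As $z$ runs along the upper unit
semicircle from $1$ to $-1$, $y$ increases from $1$ to $\kappa$. For complex $y\notin[1,\kappa]$ the
branch $|z|<1$ is used. Then $y=0$ corresponds to $z=q$ and $w=0$.

\begin{lemma}\label{lem:cf}
Let $J\geq0$ and $N\geq\max\{1,2J\sqrt\kappa\}$ be integers, and let $h$ be a real polynomial. Let
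$H$ be a real rational function such that $|H(w)|\leq K$ for $|w|\leq200$, and
$H(w)=z^Nh(y)+O(w^{J+1})$ as $w\to0$. Then there is a real polynomial $Q$ of degree at most $N$ such
that $Q(y)=h(y)+O(y^{J+1})$ as $y\to0$, and
\[
\big|Q(y)-2\operatorname{Re}\big(z^{-N}H(w)\big)\big|\leq C(J)Kq^{3N/4},\qquad y\in[1,\kappa].
\]
\end{lemma}

\begin{proof}
Put $S=z^NH(1/w)$ and $R=z^{-N}H(w)+S$. Since $R$ is invariant under $z\mapsto1/z$, it is a real
rational function of $y$. It equals $2\operatorname{Re}(z^{-N}H(w))$ on $[1,\kappa]$. By
\eqref{eq:maps} and $q>1/6$, $|w|\leq1/200$ implies $|y|<1/4$. Hence $|S|\leq K|z|^N$ for
$|y|\geq1/4$. It follows that $R=O(y^N)$ at infinity, and that the finite poles of $R$ are the poles
of $S$, all of which lie in $|y|<1/4$.

On the circle $|y|=1/4$, convexity of $\cosh$ gives
\[
\cosh\log|z|=\frac{|y-1|+|y-\kappa|}{\kappa-1}\geq\frac{\kappa+1/2}{\kappa-1}
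=\tfrac34\cosh\log q+\tfrac14\geq\cosh\big(\tfrac34\log q\big),
\]
so that $|z|\leq q^{3/4}$. The Laurent expansion $S=\sum_{l\in\mathbb Z}c_ly^l$ in $1/4\leq|y|<1$
therefore satisfies $|c_l|\leq4^lKq^{3N/4}$. Its part $S_-=\sum_{l<0}c_ly^l$ is the sum of the
principal parts of $S$, and $|S_-|\leq Kq^{3N/4}$ for $y\geq1$. Thus $R-S_-$ is a polynomial of
degree at most $N$, and it equals $h(y)+\sum_{l=0}^Jc_ly^l+O(y^{J+1})$ near $0$.

To remove the last sum, let $r=\lceil\sqrt\kappa\,\rceil\leq2\sqrt\kappa$ and
$\psi(y)=1-T_r(1-2y/\kappa)$, where $T_r$ is the Chebyshev polynomial. Then $0\leq\psi\leq2$ on
$[0,\kappa]$, $\psi(0)=0$, and $\psi'(0)\geq2$. Also $|\psi^{(l)}(0)|\leq8^l$, because
$0\leq T_r^{(l)}(1)\leq r^{2l}$. The triangular system
$\sum_{l=0}^Jc_l'\psi^l=\sum_{l=0}^Jc_ly^l+O(y^{J+1})$ thus has a solution with
$|c_l'|\leq C(J)Kq^{3N/4}$. Since $Jr\leq N$, one can take $Q=R-S_--\sum_{l=0}^Jc_l'\psi^l$.
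\end{proof}

\begin{lemma}\label{lem:rel}
Let $j\geq1$ and $\lambda\geq C(j)$. There is a real polynomial $Z_j$ of degree at most $2k-1$ with
\begin{equation}\label{eq:Z}
Z_j(y)=1+O(y^j)\ \text{ as }y\to0,\qquad |Z_j|\leq C(j)\lambda^{j-1}q^{2k}\ \text{ on }[1,\kappa].
\end{equation}
If $\mu$ and $\nu$ are supported in $[0,(\kappa-1)/\beta]$ and have the same moments up to degree
$2k-2$, then
\begin{equation}\label{eq:rel}
|\log\Phi_j(\nu,\beta)-\log\Phi_j(\mu,\beta)|\leq C(j)\lambda^{j-1}q^{2k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=2k-1$ and $\lambda\geq2j$. By \eqref{eq:q} and \eqref{eq:z}, $|z|^N\leq e^8q^N$ on
$|w|=\sqrt\kappa/(2N)$. By Cauchy's estimate, the Taylor polynomial $H(w)$ of $z^N$ of degree $j-1$
is bounded by $C(j)\lambda^{j-1}q^{2k}$ on $|w|\leq200$. Lemma~\ref{lem:cf} with $h=1$ and $J=j-1$
gives \eqref{eq:Z}.

Let $\eta=\max_{[1,\kappa]}|Z_j|$, which is at most $1/2$ for $\lambda\geq C(j)$. The polynomial
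$p=(1-Z_j)/y^j$ has degree at most $2k-2$, and $|p-y^{-j}|\leq\eta y^{-j}$ on $[1,\kappa]$. Since
$p(1+\beta t)$ has the same integral for $\mu$ and $\nu$, the left-hand side of \eqref{eq:rel} is at
most $\log\frac{1+\eta}{1-\eta}\leq3\eta$.
\end{proof}

For $j\leq4$ and $0<\tau\leq1/3$, define
\begin{equation}\label{eq:K}
K_j(\kappa,\tau)=\Big\lceil\frac{\sqrt\kappa}{4}
\Big(\log\frac1\tau+(j-1)\log\log\frac1\tau+C_0\Big)\Big\rceil .
\end{equation}
By \eqref{eq:q}, the absolute constant $C_0$ can be chosen so that $k\geq K_j(\kappa,\tau)$ implies
$\lambda\geq C$ and $C\lambda^{j-1}q^{2k}\leq\tau$, for each of the finitely many constants $C$ for
which this is needed below.

\section{Convergence of adaptive parameter choice strategies}\label{sec:main}

Each of the two subsections first studies an update for a general sequence of functions, and then
applies it to the quadrature bounds supplied by GKB.

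\subsection{Discrepancy principle}

A problem $(A,b,\eps)$ is called \emph{admissible} if
$\operatorname{dist}(b,\operatorname{range}A)<\eps<\|b\|$. This is the case exactly when
$\Phi_2(\omega,\beta)=\eps^2$ has a solution $\beta^*>0$, which is then unique. For $\kappa\geq2$,
let $\mcC_\kappa$ be the class of admissible problems, of all sizes, with
$1+\beta^*\|A\|^2\leq\kappa$. The recursion of \cite{GSL} is
\begin{equation}\label{eq:newton}
\beta_{k+1}=\beta_k-\frac{\mcG_k(\beta_k)}{\mcG_k'(\beta_k)},\qquad
\mcG_k(\beta)=\Phi_2(\Ga_k\omega,\beta)-\eps^2,
\end{equation}
and it is always started from some $\beta_1\geq0$ with $\mcG_1(\beta_1)\geq0$. By \eqref{eq:nested},
$\mcG_k(0)>0\geq\mcG_k(\beta^*)$. So $\mcG_k'<0$, the convex function $\mcG_k$ has a unique positive
zero $\gamma_k$, and $\gamma_1\leq\gamma_2\leq\dots\leq\beta^*$.

\paragraph{The modified Newton method.}
The first result measures how closely one Newton step per function follows the moving zeros.

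\begin{theorem}\label{thm:newton}
Let $L_k:(0,+\infty)\to\R$, $k\geq1$, be convex differentiable functions with $L_k'<0$ and zeros
$\xi_1\leq\xi_2\leq\cdots$. Assume that each $x^3|L_k'(x)|$ is nondecreasing in $x$. Let
$0<x_1\leq\xi_1$ and $x_{k+1}=x_k-L_k(x_k)/L_k'(x_k)$. Then $x_k\leq x_{k+1}\leq\xi_k$. For each
fixed $k$, the numbers $r_i=\max\{0,1-x_i/\xi_k\}$ satisfy
\begin{equation}\label{eq:schulz}
r_{i+1}\leq\tfrac12r_i^2(3-r_i)\leq r_i^{3/2},\qquad i\geq k.
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{GSL}, convexity shows that $x_i\leq\xi_i$ implies
$x_i\leq x_{i+1}\leq\xi_i\leq\xi_{i+1}$. Next,
\[
L_i(x_i)=\int_{x_i}^{\xi_i}|L_i'(x)|\,dx\geq|L_i'(x_i)|\int_{x_i}^{\xi_i}\frac{x_i^3}{x^3}\,dx
=|L_i'(x_i)|\,\frac{x_i}{2}\Big(1-\frac{x_i^2}{\xi_i^2}\Big).
\]
For $i\geq k$ this gives $x_{i+1}/\xi_k\geq u(3-u^2)/2$ with $u=x_i/\xi_k$. If $u\leq1$, this is the
first inequality in \eqref{eq:schulz}; if $u>1$, then $r_i=r_{i+1}=0$. The second inequality holds
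because $\sqrt r(3-r)\leq2$ on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:lag}
For every problem in $\mcC_\kappa$ and all $k\geq1$, $l\geq0$, recursion \eqref{eq:newton}
satisfies $\beta_k\leq\beta_{k+1}\leq\gamma_k$ and
\[
1-\frac{\beta_{k+1}}{\gamma_k}\leq\frac32\Big(1-\frac{\beta_k}{\gamma_k}\Big)^2,\qquad
1-\frac{\beta_{k+l}}{\gamma_k}\leq\exp\Big(-\frac{(3/2)^l-1}{\kappa}\Big).
\]
\end{corollary}

\begin{proof}
Put $x=1+\beta\|A\|^2$ and $L_k(x)=\mcG_k(\beta)$. For a node $t$ one has
$t'=t/\|A\|^2\in[0,1]$ and $1+\beta t=1-t'+xt'$. Hence $L_k$ is defined and convex for $x>0$, and
$x^3|L_k'(x)|$ is a positive combination of the nondecreasing functions $t'(x/(1-t'+xt'))^3$. So
Theorem~\ref{thm:newton} applies, with $r_i=c\max\{0,1-\beta_i/\gamma_k\}$ and
$c=1-1/\xi_k\leq1-1/\kappa$. The two bounds follow from $r_{k+1}\leq\frac32r_k^2$ and
$r_{k+l}\leq c^{(3/2)^l}$.
\end{proof}

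\paragraph{The worst-case error.}
Denote the relative errors of the zeros and of the iterates by
\[
d_k=1-\gamma_k/\beta^*,\qquad \delta_k=1-\beta_k/\beta^*,
\]
so that $0\leq d_k\leq\delta_{k+1}\leq1$. Let $D_k(\kappa)$ be the supremum of $d_k$ over
$\mcC_\kappa$, and let $E_k(\kappa)$ be the supremum of $\delta_{k+1}$ over $\mcC_\kappa$ and all
allowed $\beta_1$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $\kappa\geq2$ and $k\geq1$,
\[
(1-Cq^k)\Lambda_k\leq D_k(\kappa)\leq E_k(\kappa)\leq(1+Cq^k)\Lambda_k ,
\]
with $\Lambda_k$ as in \eqref{eq:Lambda}. In particular, every problem in $\mcC_\kappa$ satisfies
\[
0\leq\frac{\beta^*-\beta_{k+1}}{\beta^*}\leq C\Big(1+\frac{k}{\sqrt\kappa}\Big)q^{2k}.
\]
\end{theorem}

\begin{proof}
Let $\lambda_0$ be a large absolute constant. If $\lambda\leq\lambda_0$, then $q^k$ and $\Lambda_k$
are bounded below by \eqref{eq:q}, and the claim holds for $C$ large. So assume
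$\lambda>\lambda_0$, and put $N=2k+1$.

\emph{Step 1: two nearly equioscillating polynomials.} By \eqref{eq:maps} and \eqref{eq:z},
\[
z^N=q^N\big(1+N(q^{-1}-q)w+O(w^2)\big),\qquad
y=\frac{(1+q)^2}{q}\,w\big(1-(q^{-1}+q)w+O(w^2)\big).
\]
Therefore $z^N(y+y^2)=(1+q)^2q^{2k}(w+\chi_kw^2)+O(w^3)$. Define
\[
\zeta=\frac{2}{\chi_k+\sqrt{\chi_k^2+4}},\qquad
H(w)=\frac{\Lambda_k}{2}\,\frac{w(w+\zeta)}{1+\zeta w}.
\]
Since $\zeta^{-1}-\zeta=\chi_k$ and $\Lambda_k\zeta/2=(1+q)^2q^{2k}$, one has
$H(w)=z^N(y+y^2)+O(w^3)$. Also $\zeta\leq1/(8\lambda)\leq1/400$, so $|H|\leq C\Lambda_k$ for
$|w|\leq200$.

The maps $z\mapsto w$ and $w\mapsto(w+\zeta)/(1+\zeta w)$ send the upper unit semicircle onto itself
and fix $\pm1$. Hence $2\operatorname{Re}(z^{-N}H(w))=\Lambda_k\cos\Theta(y)$ on $[1,\kappa]$, where
$\Theta$ is continuous, $\Theta(1)=0$, and $\Theta(\kappa)=(N-2)\pi=(2k-1)\pi$.

Let $Q$ be given by Lemma~\ref{lem:cf} for $h=y+y^2$ and $J=2$, and set
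\[
c_\pm=(1\pm q^k)\Lambda_k,\qquad Q_\pm=Q+c_\pm(1-Z_3).
\]
For $\lambda_0$ large one has $c_+<1$ and, by \eqref{eq:Z},
\begin{equation}\label{eq:osc}
|Q_\pm-c_\pm-\Lambda_k\cos\Theta|\leq C\Lambda_k\big(q^{3k/2}+\lambda^2q^{2k}\big)<q^k\Lambda_k
\quad\text{on }[1,\kappa].
\end{equation}
Since $Q_\pm=y+y^2+O(y^3)$, the polynomials $y+(y-1)Q_\pm$ are divisible by $y^3$. Thus
\[
p_\pm(y)=\frac1{y^2}+\frac{y-1}{y^3}\,Q_\pm(y)
\]
are polynomials of degree at most $2k-1$.

\emph{Step 2: upper bound for $D_k$.} Take a problem in $\mcC_\kappa$ and put $y=1+\beta^*t$. By
\eqref{eq:osc}, $0\leq Q_+\leq2c_+$ on $[1,\kappa]$. For $t\in[0,\|A\|^2]$, convexity of $y^{-2}$
then gives
\[
(1+\beta^*t)^{-2}\leq p_+(y)\leq\frac1{y^2}+2c_+\frac{y-1}{y^3}
\leq\big(1+(1-c_+)\beta^*t\big)^{-2}.
\]
The Gauss rule is exact for $p_+$, so
\[
\Phi_2\big(\Ga_k\omega,(1-c_+)\beta^*\big)\geq\int p_+\,d(\Ga_k\omega)=\int p_+\,d\omega\geq\eps^2 .
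\]
Hence $\gamma_k\geq(1-c_+)\beta^*$, that is, $d_k\leq c_+$.

\emph{Step 3: lower bound for $D_k$.} The function $\cos\Theta$ takes the values $1,-1,\dots,1,-1$ at
$2k$ increasing points of $[1,\kappa]$. Since \eqref{eq:osc} is strict, the first point can be moved
slightly to the right. This gives $1=y_0<y_1<\dots<y_{2k}\leq\kappa$ with
\[
Q_-(y_i)>2c_-\quad(i\text{ odd}),\qquad Q_-(y_i)<0\quad(i\geq2\text{ even}).
\]
Put $t_i=(y_i-1)/(\kappa-1)\in[0,1]$ and $m_i=\prod_{l\neq i}|t_i-t_l|^{-1}$. Define
\[
A=\operatorname{diag}(\sqrt{t_i})_{i\text{ even}},\qquad b=(\sqrt{m_i})_{i\text{ even}},\qquad
\eps^2=\Phi_2(\omega,\kappa-1).
\]
This problem lies in $\mcC_\kappa$ and has $\beta^*=\kappa-1$. Its measure $\omega$ has mass $m_i$ at
$t_i$ for even $i$. The divided difference $\sum_i(-1)^im_ip(t_i)$ vanishes for every polynomial $p$
of degree at most $2k-1$. So $\Ga_k\omega$ is the $k$-point measure with mass $m_i$ at $t_i$ for odd
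$i$.

Let $u=(1+2c_-)^{-1/2}$. For $y\geq1$ and $0<v\leq1$ one has $1+v(y-1)\geq vy$, and therefore
\[
\frac1{(1+u(y-1))^2}-\frac1{y^2}=\int_u^1\frac{2(y-1)\,dv}{(1+v(y-1))^3}
\leq(u^{-2}-1)\frac{y-1}{y^3}=2c_-\frac{y-1}{y^3}.
\]
Thus $p_-\geq(1+u\beta^*t)^{-2}$ at the nodes of $\Ga_k\omega$, while $p_-\leq(1+\beta^*t)^{-2}$ at
the nodes of $\omega$, including $t_0=0$. Integration gives
$\Phi_2(\Ga_k\omega,u\beta^*)\leq\eps^2$. Hence
\[
d_k\geq1-u\geq c_--\tfrac32c_-^2\geq(1-Cq^k)\Lambda_k .
\]

\emph{Step 4: upper bound for $E_k$.} Take any problem in $\mcC_\kappa$, and let
$i=\lceil9k/10\rceil$. Step 2 at index $i$ (or $d_i\leq1$, if $i\leq\lambda_0\sqrt\kappa$) gives
$d_i\leq C\lambda q^{9k/5}$. By Corollary~\ref{cor:lag} and $\kappa\leq k^2$,
\[
\delta_k\leq d_i+\exp\Big(-\frac{(3/2)^{k/10-1}-1}{k^2}\Big).
\]
Since $k\geq\lambda_0$ is large, the last term is at most $6^{-2k}\leq q^{2k}$. Therefore
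$\delta_k^2\leq C\lambda^2q^{18k/5}\leq Cq^k\Lambda_k$. The quadratic bound of
Corollary~\ref{cor:lag} now yields
$\delta_{k+1}\leq d_k+\frac32\delta_k^2\leq(1+Cq^k)\Lambda_k$.
\end{proof}

\begin{remark}
The two-sided estimate is informative once $k$ exceeds an absolute multiple of $\sqrt\kappa$; no
attempt has been made to optimize $C$. It shows that solving $\mcG_k(\beta)=0$ exactly at every step
would not improve the leading term of the worst-case error.
\end{remark}

\paragraph{Optimality.}
Consider any deterministic algorithm that receives $b$ and $\eps$, computes at most $2k-1$ products
of $A$ or $A^T$ with adaptively chosen vectors, and returns an estimate of $\beta^*$. It may also be
given $\kappa$ and an upper bound for $\|A\|$. Call it \emph{one-sided} if its estimate never exceeds
$\beta^*$. The computation of $\beta_{k+1}$ by \eqref{eq:newton} is a one-sided algorithm.

\begin{theorem}\label{thm:opt}
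Fix such an algorithm and an admissible problem $(A,b,\eps)$. There are two admissible problems on
which the algorithm returns the same value. The first arises from $(A,b,\eps)$ by padding with zeros
and orthogonal changes of coordinates. The second has a matrix of norm at most $\|A\|$, and its
discrepancy parameter is $\gamma_k$.

Consequently, the worst relative error of the algorithm on $\mcC_\kappa$ is at least
$\frac12(1-Cq^k)\Lambda_k$. If the algorithm is one-sided, it is at least $(1-Cq^k)\Lambda_k$.
\end{theorem}

\begin{proof}
The argument follows \cite{Nem}. Reduce $A$ orthogonally to lower bidiagonal form, with first left
vector $b/\|b\|$, and pad the result with zeros to a square matrix $B$ of order $p\geq k$. List its
entries $B_{11},B_{21},B_{22},B_{32},\dots$ as $a_1,a_2,\dots$, and let $\tilde B$ be obtained by
setting $a_l=0$ for $l\geq2k$. For $U,V\in\R^{(p+2k)\times p}$ with orthonormal columns and
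$u_1=e_1$, consider
\[
(UBV^T,\|b\|e_1,\eps)\qquad\text{and}\qquad(U\tilde BV^T,\|b\|e_1,\eps).
\]
Their spectral measures are $\omega$ and $\Ga_k\omega$, so their parameters are $\beta^*$ and
$\gamma_k$. Also $\|\tilde B\|\leq\|A\|$, because the nonzero part of $\tilde B$ is a submatrix of $B$.

The columns are chosen while the algorithm runs, in the order $u_1,v_1,u_2,v_2,\dots$. When the $i$th
query vector is presented, choose member $i+1$ of this list orthogonal to all query vectors so far
and to the earlier columns of its own matrix. After the last query, complete the list in the same
way. There are always fewer than $p+2k$ constraints. The $i$th query vector is then orthogonal to all
members after the $i$th. Since $a_l$ couples members $l$ and $l+1$, the $i$th product depends only on
$a_1,\dots,a_i$ and on the first $i+1$ members. It is thus determined when it is requested, and it is
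the same for both problems, because $i\leq2k-1$.

The common output has relative error at least $d_k/2$ on one of the two problems. If the algorithm is
one-sided, the output is at most $\gamma_k$, so its error on the first problem is at least $d_k$.
Both problems lie in $\mcC_\kappa$ if the given one does, and Theorem~\ref{thm:sharp} completes the
proof.
\end{proof}

\begin{remark}
Both bounds are attained up to a factor $1+O(q^k)$: the one-sided bound by $\beta_{k+1}$, and the
other by $(1+\Lambda_k/2)\beta_{k+1}$. There is also a statement for each single problem. No
one-sided algorithm with $2k-1$ products returns more than $\gamma_k$ on all padded and rotated copies
of the problem. By Corollary~\ref{cor:lag}, recursion \eqref{eq:newton} gives
$\beta_{k+l}\geq(1-\tau)\gamma_k$ on all of them once $l\geq\log_{3/2}(1+\kappa\log(1/\tau))$, for
$0<\tau<1$. So it benefits from a favorable spectrum, up to this delay.
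\end{remark}

\paragraph{Stopping criterion.}
One of the tests in \cite[Section 3.1]{GSL} stops the iteration when
$\|b-Ax_k(\beta_{k+1})\|^2\leq(1+\tau)\eps^2$. The next result bounds the number of steps that this
takes.

\begin{corollary}\label{cor:stop}
For every problem in $\mcC_\kappa$, every $0<\tau\leq1/3$, and every $k\geq K_2(\kappa,\tau)$,
\[
\eps^2\leq\|b-Ax_k(\beta_{k+1})\|^2\leq(1+\tau)\eps^2,\qquad
\|x_k(\beta_{k+1})-x(\beta^*)\|^2\leq\tau\|x(\beta^*)\|^2 .
\]
\end{corollary}

\begin{proof}
Write $\beta=\beta_{k+1}\leq\beta^*$. By \eqref{eq:nested}, Lemma~\ref{lem:rel} and
Theorem~\ref{thm:sharp},
\[
\eps^2\leq\Phi_2(\Ra_{k+1}\omega,\beta)\leq(\beta^*/\beta)^2\,\Phi_2(\Ra_{k+1}\omega,\beta^*)
\leq(1+C\lambda q^{2k})\eps^2 ,
\]
and \eqref{eq:proj} gives the first claim. CG has positive step lengths, and its search directions
have nonnegative inner products with each other \cite{HS}. Hence
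$x_k(\beta)^T(x(\beta)-x_k(\beta))\geq0$, and \eqref{eq:proj} and Lemma~\ref{lem:rel} give
\[
\|x(\beta)-x_k(\beta)\|^2\leq\|x(\beta)\|^2-\|x_k(\beta)\|^2\leq C\lambda q^{2k}\|x(\beta)\|^2 .
\]
Each singular component of $x(\beta)$ is that of $x(\beta^*)$ times a factor in $[\beta/\beta^*,1]$.
So $\|x(\beta)\|\leq\|x(\beta^*)\|$ and $\|x(\beta)-x(\beta^*)\|\leq\delta_{k+1}\|x(\beta^*)\|$. The
triangle inequality gives the second claim.
\end{proof}

\subsection{Other parameter rules}

Table~\ref{tab:rules} expresses the remaining rules through the functions $\Phi_j$. For GCV, fix
nonzero probing vectors $f_1,\dots,f_p\in\R^m$. Let $\omega_l$ be the spectral measure of $AA^T$ and
$f_l$; its quadrature rules come from a GKB process started at $f_l$. An orthonormal basis of probing
vectors gives $\sum_l\Phi_1(\omega_l,\beta)=\operatorname{trace}((I+\beta AA^T)^{-1})$, and hence
exact GCV. A few random vectors give the randomized GCV of \cite{Girard,GvM}, which is the practical
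choice. The results below refer to the functional defined by the chosen vectors.

\begin{table}[ht]
\centering
\caption{Functionals, their upper bounds after $k$ GKB steps, and the constants $j$ and $M$.}
\label{tab:rules}
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c|c}
\hline
Rule & $P(\beta)$ & $P_k(\beta)$ & $j$ & $M$\\ \hline
GCV & $\Phi_2(\omega,\beta)\big(\sum_l\Phi_1(\omega_l,\beta)\big)^{-2}$
& $\Phi_2(\Ra_{k+1}\omega,\beta)\big(\sum_l\Phi_1(\Ga_k\omega_l,\beta)\big)^{-2}$ & 2 & $3/2$\\
quasi-optimality & $\beta^2\Phi_4(\homega,\beta)$ & $\beta^2\Phi_4(\Ra_k\homega,\beta)$ & 4 & 4\\
Regi\'nska & $\beta\big(\Phi_2(\omega,\beta)\Phi_2(\homega,\beta)\big)^{1/2}$
& $\beta\big(\Phi_2(\Ra_{k+1}\omega,\beta)\Phi_2(\Ra_k\homega,\beta)\big)^{1/2}$ & 2 & 1\\ \hline
\end{tabular}
\end{table}

The last two functionals tend to zero as $\beta\to0$, so a search range must be prescribed. Let
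$s=\log\beta$ vary in a compact interval $\mcI$ of length $W>0$, and put
\[
F(s)=\log P(e^s),\qquad F_k(s)=\log P_k(e^s).
\]
In these variables, convexity can be replaced by a curvature bound that holds for all data. Indeed,
let $X=\beta t/(1+\beta t)\in[0,1]$, and take mean and variance for the probability measure
proportional to $(1+\beta t)^{-i}d\mu(t)$. Then
\[
\partial_s^2\log\Phi_i(\mu,e^s)=i^2\operatorname{Var}X-i\,\mathbb E[X(1-X)]\in[-i/4,\ i^2/4].
\]
Together with \eqref{eq:nested}, this gives, with $M$ as in Table~\ref{tab:rules},
\begin{equation}\label{eq:hyp}
F\leq F_{k+1}\leq F_k,\qquad F_k''\leq M\qquad(k\geq1).
\end{equation}

\paragraph{A safeguarded Newton method.}
For a subinterval $\mathcal J=[a,a']$ of $\mcI$, define
\begin{equation}\label{eq:ell}
\ell(F_k,\mathcal J)=\min\{F_k(a),F_k(a')\}-\tfrac M8(a'-a)^2 .
\end{equation}
By the error formula for linear interpolation, $\ell(F_k,\mathcal J)\leq\min_{\mathcal J}F_k$. Such
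bounds are classical for a fixed objective \cite[Chapter 6]{Brent}. Algorithm~\ref{alg} uses them
while the objective changes at every iteration.

\begin{algorithm}[ht]
\caption{Safeguarded adaptive parameter choice.}\label{alg}
\begin{algorithmic}[1]
\State Choose $s_1\in\mcI$, and start from the partition $\{\mcI\}$.
\For{$k=1,2,\dots$}
\State Perform one GKB step (for GCV, also one per probing vector) to obtain $F_k$.
\State Bisect an interval $\mathcal J$ of the partition with the smallest $\ell(F_k,\mathcal J)$.
\State If $F_k''(s_k)>0$, let $\tilde s_k$ be the point of $\mcI$ closest to
$s_k-F_k'(s_k)/F_k''(s_k)$; else let $\tilde s_k=s_k$.
\State Let $s_{k+1}$ minimize $F_k$ among $s_k$, $\tilde s_k$, and the endpoints in the partition.
\State Set $\beta_{k+1}=\exp(s_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:global}
Let $F,F_1,F_2,\dots$ be any twice continuously differentiable functions on $\mcI$ that satisfy
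\eqref{eq:hyp} with $M>0$, and let $s_k$ be generated by lines 4--6 of Algorithm~\ref{alg}. If
$\tau>0$ and $\min_\mcI F_K\leq\min_\mcI F+\tau$, then
\[
F(s_{k+1})\leq F_k(s_{k+1})\leq\min_\mcI F+2\tau
\qquad\text{for all }k\geq K+W\sqrt{M/(2\tau)} .
\]
\end{theorem}

\begin{proof}
Let $h=\sqrt{8\tau/M}$. Fewer than $2W/h=W\sqrt{M/(2\tau)}$ dyadic subintervals of $\mcI$ are longer
than $h$, and each is bisected at most once. So there is an iteration $i$ with
$K\leq i\leq K+2W/h$ at which the selected interval $\mathcal J$ has length at most $h$. By the
selection rule, $\ell(F_i,\mathcal J)\leq\min_\mcI F_i$. The endpoints of $\mathcal J$ are candidates
in line 6, so
\begin{equation}\label{eq:small}
F_i(s_{i+1})\leq\ell(F_i,\mathcal J)+\tau\leq\min_\mcI F_i+\tau\leq\min_\mcI F+2\tau .
\end{equation}
The bound persists, because $F_k(s_{k+1})\leq F_k(s_k)\leq F_{k-1}(s_k)$.
\end{proof}

The theorem needs $F_K$ to be accurate at one minimizer only. In the next result $\kappa$ is therefore
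determined by the sought parameter, and not by the most ill-conditioned end of the search range.

\begin{theorem}\label{thm:rules}
Let $P$, $j$ and $M$ be given by a row of Table~\ref{tab:rules}. Let $s^*$ be a global minimizer of
$F$ on $\mcI$, let $\beta^*=\exp(s^*)$, and let $\kappa$ satisfy \eqref{eq:kappa}. Then
Algorithm~\ref{alg} has the following properties, for every $s_1\in\mcI$.
\begin{enumerate}
\item[(a)] For $0<\tau\leq1/3$,
\[
P(\beta_{k+1})\leq e^{2\tau}P(\beta^*)\qquad
\text{for all }k\geq K_j(\kappa,\tau)+W\sqrt{M/(2\tau)} .
\]
In particular, every limit point of $\{s_k\}$ is a global minimizer of $F$ on $\mcI$.
\item[(b)] Suppose that $s^*$ is interior and that $F(s)-F(s^*)\geq\frac\theta2(s-s^*)^2$ on $\mcI$,
for some $\theta>0$. Then
\[
|\log(\beta_{k+1}/\beta^*)|\leq C(\theta,W)\Big(1+\frac{k}{\sqrt\kappa}\Big)^jq^{2k}
\qquad\text{for all }k\geq1 .
\]
\end{enumerate}
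\end{theorem}

\begin{proof}
One has $\partial_s\Phi_i=i(\Phi_{i+1}-\Phi_i)$. By induction, for $l\geq1$ the derivative
$\partial_s^l\log\Phi_i$ is a fixed polynomial in the ratios
$\Phi_{i+1}/\Phi_i,\dots,\Phi_{i+l}/\Phi_i$, all of which lie in $(0,1]$. Hence $|F_k'''|\leq M_3$ on
$\R$, with $M_3$ absolute. All quadrature rules in $P_k$ are supported in $[0,\|A\|^2]$ and exact up
to degree $2k-2$. Applying Lemma~\ref{lem:rel} at $\beta^*$ to each $\Phi_i$ involved gives, for
$\lambda\geq C$,
\begin{equation}\label{eq:deriv}
|F_k^{(l)}(s^*)-F^{(l)}(s^*)|\leq C\lambda^{j+l-1}q^{2k},\qquad l=0,1,2.
\end{equation}
The case $l=0$ and Theorem~\ref{thm:global} with $K=K_j(\kappa,\tau)$ prove (a).

For (b), put $g_k=(1+k/\sqrt\kappa)^jq^{2k}$, $\Delta_k=|s_k-s^*|$,
$\tilde\Delta_k=|\tilde s_k-s^*|$, and $r=\theta/(4M_3)$. The assumptions give $F'(s^*)=0$ and
$F''(s^*)\geq\theta$. By \eqref{eq:deriv}, for $\lambda\geq C(\theta)$,
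\[
|F_k'(s^*)|\leq Cg_k,\qquad \theta/2\leq F_k''\leq M\quad\text{on }[s^*-r,s^*+r].
\]
Suppose also that $\Delta_k,\Delta_{k+1}\leq r$. Projection onto $\mcI$ does not increase the
distance to $s^*$, so expanding $F_k'$ about $s_k$ gives
\[
\tilde\Delta_k\leq\tfrac2\theta\big(Cg_k+\tfrac12M_3\Delta_k^2\big).
\]
Expanding both sides of $F_k(s_{k+1})\leq F_k(\tilde s_k)$ about $s^*$ gives
\[
\tfrac\theta4\Delta_{k+1}^2-Cg_k\Delta_{k+1}\leq Cg_k\tilde\Delta_k+\tfrac M2\tilde\Delta_k^2 .
\]
These two inequalities imply
\begin{equation}\label{eq:rec}
\Delta_{k+1}\leq C_1(g_k+\Delta_k^2),
\end{equation}
where $C_1$ depends only on $\theta$.

By (a) and the growth condition, there is $k_0\leq C(\theta,W)\sqrt\kappa$ such that
$\lambda\geq C(\theta)$ and $\Delta_k\leq\min\{r,1/(72C_1)\}$ for all $k\geq k_0$. Since
$g_{k-1}\leq36g_k$, inequality \eqref{eq:rec} yields
\[
\frac{\Delta_{k+1}}{g_k}\leq C_1+\frac12\,\frac{\Delta_k}{g_{k-1}},\qquad k\geq k_0 .
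\]
For $0\leq k<k_0$, \eqref{eq:q} gives $\Delta_{k+1}/g_k\leq W\exp(6k_0/\sqrt\kappa)$. By induction,
$\Delta_{k+1}/g_k\leq C(\theta,W)$ for all $k$.
\end{proof}

\begin{remark}
For an interior minimizer, the growth condition in (b) holds with some $\theta>0$ exactly when the
global minimizer is unique and $F''(s^*)>0$. Other local minima are allowed. The algorithm needs to
know neither $\theta$ nor $\kappa$.
\end{remark}

\begin{remark}
Each iteration introduces at most two new parameter values. Apart from GKB itself, it costs $O(k)$
operations per GKB process, the same order as the update in \cite{GSL}. Indeed, each quadrature value
in $P_k$ is, up to an explicit factor, $e_1^T(T+\alpha I)^{-1}e_1$ or one of its
$\alpha$-derivatives, with $T$ tridiagonal. This is a quotient of determinants that obey three-term
recurrences in $k$. As in multi-shift CG \cite{FM}, each of the $O(k)$ stored endpoints is therefore
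updated in $O(1)$ operations, while an evaluation at any other point takes $O(k)$.
\end{remark}

\paragraph{Stopping criterion.}
Let $F_k^L$ be defined like $F_k$, with Gauss and Gauss-Radau rules interchanged (all with $k$
points). Then $F_k^L\leq F$ and $(F_k^L)''\leq M$. Hence
$\min_{\mathcal J}\ell(F_k^L,\mathcal J)\leq\min_\mcI F$, where $\mathcal J$ runs over the partition
at the start of iteration $k$. The computable test
\begin{equation}\label{eq:test}
F_k(s_{k+1})-\min_{\mathcal J}\ell(F_k^L,\mathcal J)\leq2\tau
\end{equation}
thus certifies that $P(\beta_{k+1})\leq e^{2\tau}P(\beta^*)$.

Certification involves the whole range, so put $\bar\kappa=\max\{2,1+\exp(\max\mcI)\|A\|^2\}$. For
$0<\tau\leq1/3$, the test is met within $K_j(\bar\kappa,\tau)+W\sqrt{M/(2\tau)}$ iterations. To see
this, note that Lemma~\ref{lem:rel} gives $F_k-F_k^L\leq\tau$ on $\mcI$ for
$k\geq K=K_j(\bar\kappa,\tau)$. At the iteration $i$ found in the proof of
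Theorem~\ref{thm:global}, the first inequality in \eqref{eq:small} then implies \eqref{eq:test}.

\section{Examples}\label{sec:ex}

Both examples take $m=n=1$ and $A=b=1$. The quadrature rules involved are then exact, so that only
the effect of the parameter update is visible.

\paragraph{Example 1.}
For the discrepancy principle with $\eps=1/\kappa$, one has $\gamma_k=\beta^*=\kappa-1$ for all $k$.
In the variable $u_k=(1+\beta_k)/\kappa$, recursion \eqref{eq:newton} is the Newton-Schulz iteration
$u_{k+1}=u_k(3-u_k^2)/2$. So the first inequality in \eqref{eq:schulz} is an equality. From
$\beta_1=0$ one gets $u_{k+1}\leq(3/2)^k/\kappa$. The delay of about $\log_{3/2}\kappa$ steps in
Corollary~\ref{cor:lag} therefore cannot be removed.

\paragraph{Example 2.}
As a function of $\alpha$, the Regi\'nska functional is $\alpha/(1+\alpha)^2$. The plain Newton update
in $\alpha$ used in \cite[Section 3.2]{GSL} becomes
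\[
1-\alpha_{k+1}=\frac{3(1-\alpha_k)^2}{4-2\alpha_k}.
\]
From every starting value in $(0,1)$ it converges to $\alpha=1$, which is the global maximizer. Some
safeguard is thus needed for a statement like Theorem~\ref{thm:rules}(a).

\section{Conclusions and future work}\label{sec:end}

For the discrepancy principle, the interlaced recursion of \cite{GSL} has worst-case relative error
$(1+O(q^k))\Lambda_k$ on $\mcC_\kappa$. To leading order, this is optimal among one-sided
deterministic algorithms, and within a factor two of optimal among all deterministic ones. For the
three functionals in Table~\ref{tab:rules}, a safeguarded single loop converges to the global minimum
over the search range, and it can be stopped with a certificate.

Several questions remain. No lower bound is claimed for the rules in Table~\ref{tab:rules}, and the
term of order $\tau^{-1/2}$ in Theorem~\ref{thm:rules}(a) may be reducible, since $F$ is analytic.
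Theorem~\ref{thm:opt} does not cover randomized algorithms. Finally, Algorithm~\ref{alg} has not been
tested numerically here, and the effect of rounding errors on both methods remains to be studied.

\begin{thebibliography}{99}
\small
\bibitem{BB} F.~S.~V. Baz\'an and L.~S. Borges. GKB-FP: an algorithm for large-scale discrete
ill-posed problems. \emph{BIT}, 50, 2010.
\bibitem{Brent} R.~P. Brent. \emph{Algorithms for Minimization without Derivatives}. Prentice-Hall,
1973.
\bibitem{CGR} D. Calvetti, G.~H. Golub, and L. Reichel. Estimation of the L-curve via Lanczos
bidiagonalization. \emph{BIT}, 39, 1999.
\bibitem{CD} Y. Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized
nonconvex quadratic problems. arXiv:1806.09222.
\bibitem{CG} J. Chung and S. Gazzola. Computational methods for large-scale inverse problems: a
survey on hybrid projection methods. arXiv:2105.07221.
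\bibitem{CSV} J. Cornelis, N. Schenkels, and W. Vanroose. Projected Newton method for noise
constrained Tikhonov regularization. arXiv:1910.08432.
\bibitem{FM} A. Frommer and P. Maass. Fast CG-based methods for Tikhonov-Phillips regularization.
\emph{SIAM J. Sci. Comput.}, 20, 1999.
\bibitem{GN} S. Gazzola and P. Novati. Automatic parameter setting for Arnoldi-Tikhonov methods.
\emph{J. Comput. Appl. Math.}, 256, 2014.
\bibitem{GSL} S. Gazzola and M. Sabat\'e Landman. Adaptive regularization parameter choice rules for
large-scale problems. arXiv:1907.05666.
\bibitem{GSL2} S. Gazzola and M. Sabat\'e Landman. Krylov methods for inverse problems: surveying
classical, and introducing new, algorithmic approaches. \emph{GAMM-Mitt.}, 43, 2020.
\bibitem{Girard} D.~A. Girard. A fast `Monte-Carlo cross-validation' procedure for large least squares
problems with noisy data. \emph{Numer. Math.}, 56, 1989.
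\bibitem{GM} G.~H. Golub and G. Meurant. \emph{Matrices, Moments and Quadrature with Applications}.
Princeton University Press, 2010.
\bibitem{GvM} G.~H. Golub and U. von Matt. Generalized cross-validation for large-scale problems.
\emph{J. Comput. Graph. Statist.}, 6, 1997.
\bibitem{GT} M.~H. Gutknecht and L.~N. Trefethen. Real polynomial Chebyshev approximation by the
Carath\'eodory-Fej\'er method. \emph{SIAM J. Numer. Anal.}, 19, 1982.
\bibitem{HS} M.~R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear
systems. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{JW} Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for
the trust-region subproblem. arXiv:1908.02094.
\bibitem{KS} S. Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis
and Statistics}. Interscience, 1966.
\bibitem{Li} H. Li. Projected Newton method for large-scale Bayesian linear inverse problems.
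arXiv:2403.01920.
\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations.
\emph{J. Complexity}, 8, 1992.
\bibitem{Piy} S.~A. Piyavskii. An algorithm for finding the absolute extremum of a function.
\emph{USSR Comput. Math. Math. Phys.}, 12, 1972.
\bibitem{RS} L. Reichel and A. Shyshkov. A new zero-finder for Tikhonov regularization. \emph{BIT},
48, 2008.
\end{thebibliography}
\end{document}
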